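# Logarithmic complexity of branch-and-bound for nondegenerate optimal control problems, and the cost of singular arcs

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Convex and concave state relaxations allow optimal control problems to be solved globally by branch-and-bound. However, the known node bounds generally grow exponentially with the number of control parameters, or superpolynomially with the inverse tolerance when the controls are measurable functions. For smooth control-affine ODEs with a compact convex control set, this work gives a branch-and-reduce algorithm which acts directly on measurable controls and always certifies $\varepsilon$-global optimality in finitely many steps. If there are finitely many global minimizers, and the cost and its first variation grow quadratically in $L^1$ at each, then the algorithm uses $O(\log(1/\varepsilon))$ nodes and $O(\log^2(1/\varepsilon))$ convex programs, in expectation over a random placement of its cuts. The constants depend on the problem. For smooth state costs and no state constraints, the hypothesis holds for almost every initial state if the control cost is strongly convex. It also holds for almost every initial state at which an optimal control is bang-bang with regular, nonsimultaneous switching. In contrast, an optimal singular arc along which the input coefficient in the cost rate depends on a directly actuated state forces $\exp(\Omega(1/\varepsilon))$ nodes on every method that relaxes this rate pointwise in time over interval state bounds, however it branches. The algorithm attains this order in the exponent.

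**KEY WORDS:** Optimal control; Global optimization; Convex relaxations; Cluster problem; Singular arcs

## 1. INTRODUCTION

The aim of this work is to determine how much branching is needed to solve an optimal control problem to global optimality with state relaxations. It is shown that a broad class of nondegenerate problems requires only a bounded number of nodes per digit of accuracy, even though the decision space is infinite-dimensional. A singular arc, on the other hand, can make the same relaxations no better than enumeration.

The motivation comes from Scott, Chachuat and Barton [1]. They relaxed the solutions of parametric ODEs by the solutions of auxiliary ODEs, called C-systems, and proved the properties needed for finite $\varepsilon$-convergence of branch-and-bound. They also observed that only small problems could be solved in practice, and proposed developing the theory for control functions in place of parameters. The two issues are linked. An accurate control parametrization has many parameters, so a useful complexity bound must remain valid as the parametrization is refined.

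The relaxations of [1], which rest on McCormick's technique [2, 3], have since been tightened [4, 5], their convergence order has been studied [6], and convex lower bounding problems have been constructed for control functions [7]. For a fixed parametrization, the theory of the cluster problem [8, 9] shows that second-order relaxations leave boundedly many boxes of each size near a nondegenerate minimizer. In general that bound is exponential in the number of parameters. In function space, Houska and Chachuat gave a convergent branch-and-lift algorithm [10] and worst-case run-time bounds which are superpolynomial in $1/\varepsilon$ [11]. Buchheim, Grütering and Meyer [12] obtained finite $\varepsilon$-convergence for a linear parabolic equation with binary controls of bounded variation. We know of no earlier logarithmic node bound for nonlinear dynamics with measurable controls, and of no lower bound tied to singular arcs.

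This article considers control-affine ODEs with bounded $C^2$ data and a compact convex control set. It proves the following for a single algorithm, which is given no information about the optimal control.

1. Every problem is solved with at most $\exp(O(1/\varepsilon))$ nodes (Theorem 4.1).
2. If the problem is nondegenerate in the sense of Definition 3.1, the expected number of nodes is $O(\log(1/\varepsilon))$. This holds for measurable controls, and uniformly over all convex parametrizations that approximate the optimal value within $\varepsilon$ (Theorem 4.2). Randomness affects only the cost, never the validity of the result.
3. For smooth costs without state constraints, and for almost every initial state, nondegeneracy follows from conditions on the switching function and, with several inputs, a commutation condition. No second-order condition needs to be assumed. These conditions hold automatically when the control cost is strongly convex (Theorem 4.4 and Corollary 4.1).
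4. Suppose that an optimal control has a singular arc, and that the cost rate satisfies one of two nonconvexity conditions at one point of it. Then relaxations built pointwise in time need $\exp(\Omega(1/\varepsilon))$ or $\exp(\Omega(\varepsilon^{-1/2}))$ nodes, depending on the condition, for arbitrary branching and range reduction (Theorem 4.5). The McCormick-based C-systems of [1] are of this kind.

The main idea is that near-optimal controls of a nondegenerate problem can differ appreciably only under one integrable majorant. At every scale, a bounded number of time points therefore determines their integrals to the required accuracy, and these points can be found by convex programming.

Several ingredients are borrowed. Range reduction is taken from Ryoo and Sahinidis [13], and randomly shifted grids from geometric approximation algorithms [14]. Quadratic growth in $L^1$ is a standard hypothesis in the stability theory of affine control problems [15, 16]. The principle that a proximal subgradient of the value function excludes conjugate points is known for smooth Hamiltonians [17]; Theorem 4.4 is a version that allows switching. The lower bound uses a form of Goh's transformation [18].

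Two other notions of global solution should be distinguished from the present one. Dynamic programming on a grid has a cost polynomial in $1/\varepsilon$, with an exponent that grows with the state dimension. Moment hierarchies [19] enlarge a single convex program instead of branching. The lower bound here applies to neither. Our upper bounds count nodes and convex programs, not arithmetic operations, and their constants may be large.

Sections 2 and 3 give notation and the problem statement. Section 4 contains the algorithm and the main theorems. The required relaxations are constructed in §5, and §6 treats two examples.

## 2. PRELIMINARIES

Let $I=[0,T]$, and let $P\subset\mathbb R^m$ be compact and convex with more than one point. Let $P_k$ be its projection on the $k$th axis, and let $d_P=\max_k\operatorname{diam}P_k$. The set of measurable functions $p:I\to P$ is denoted by $\mathcal P$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $b^\pm=\max(\pm b,0)$. An interval in $\mathbb R^n$ is a product of real intervals. Define

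$$\|p\|_1=\sum_k\int_I|p_k|\,dt,\qquad y_k(t,p)=\int_0^tp_k\,ds,\qquad \|p\|_w=\max_{k,t}|y_k(t,p)|\le\|p\|_1 .$$

On $\mathcal P$, convergence in $\|\cdot\|_w$ is weak convergence in $L^2$. Hence $L^1$-closed convex subsets of $\mathcal P$ are compact for $\|\cdot\|_w$. The *width* of a subset of $\mathcal P$ is its diameter in this norm.

**Definition 2.1**
For $b\in P_k$, let $\omega_k(\cdot,b)$ be the concave envelope on $P$ of $v\mapsto|v_k-b|$, that is, the infimum of its affine majorants on $P$. For measurable $S\subset I$ and $p,q\in\mathcal P$, let

$$\Omega_S(p,q)=\sum_{k=1}^m\int_S\omega_k(p(t),q_k(t))\,dt .$$

The function $\omega_k$ is concave and upper semicontinuous in $v$, is $1$-Lipschitz in $b$, and satisfies $|v_k-b|\le\omega_k(v,b)\le d_P$. Thus $\Omega_S(\cdot,q)$ is concave, and for all $p,q,p'\in\mathcal P$,

$$\sum_k\int_S|p_k-q_k|\,dt\le\Omega_S(p,q)\le md_P|S|,\qquad \Omega_S(p,q)\le\Omega_S(p,p')+\Omega_S(q,p').\tag{1}$$

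Two classical results are needed in §4.2.

**Theorem 2.1** (Ekeland [20])
Let $F\ge0$ be continuous on a complete metric space, and let $F(\bar z)\le\eta^2$ with $\eta>0$. Then some point $z$ within distance $\eta$ of $\bar z$ minimizes $F+\eta\operatorname{dist}(\cdot,z)$.

**Theorem 2.2** (Alexandrov; see [21])
A concave function $\mathbb R^n\to\mathbb R$ has a second-order Taylor expansion at almost every point.

## 3. PROBLEM STATEMENT

For $p\in\mathcal P$, let $x(\cdot,p)$ solve

$$\dot x=f(t,p(t),x),\quad x(0)=x_0,\qquad f(t,v,z)=g_0(t,z)+\sum_{k=1}^mv_kg_k(t,z).\tag{2}$$

The problem is to find

$$J^*=\min_{p\in\mathcal P}J(p),\qquad J(p)=\Phi(x(\cdot,p)).\tag{3}$$

**Assumption 3.1**
1. Each $g_k:I\times\mathbb R^n\to\mathbb R^n$ is $C^2$ and is bounded together with its first and second derivatives.
2. $\Phi:C(I;\mathbb R^n)\to\mathbb R$ is convex and Lipschitz.

The minimum exists by Lemma A.1. Throughout, $0<\varepsilon\le1/2$, and $K$ denotes a constant which may change from line to line. It depends on the problem and on the procedure generating the relaxations, but not on $\varepsilon$ or on the node considered.

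The cost is called *linear* if $J(p)=a\cdot x(T,p)$ for some $a\in\mathbb R^n$. The adjoint and the *switching function* of a control $p$ are then defined by

$$\dot\lambda=-D_zf(t,p,x)^{\mathsf T}\lambda,\quad\lambda(T)=a,\qquad\sigma_k(t)=\lambda(t)\cdot g_k(t,x(t)).$$

At a minimizer $p^*$, the minimum principle gives $\sigma(t)\cdot(v-p^*(t))\ge0$ for all $v\in P$ and almost every $t$.

**Remark 3.1**
If the trajectories stay in a compact set, boundedness of the data is obtained by a cutoff. Smooth terminal costs and control-affine running costs become linear costs after a state is added. A convex control cost is included by taking its truncated epigraph as $P$ (Corollary 4.1). A nonsmooth $\Phi$ allows exact penalties for terminal and path constraints.

**Definition 3.1**
Problem (3) is *nondegenerate* if there are distinct global minimizers $p^1,\dots,p^M$, functions $\sigma^j\in L^\infty(I;\mathbb R^m)$ and $\gamma>0$ such that the affine functionals $D_j(p)=\int_I\sigma^j\cdot(p-p^j)\,dt$ satisfy

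$$D_j(p)\ge\gamma\|p-p^j\|_1^2\quad(1\le j\le M),\qquad J(p)-J^*\ge\min_jD_j(p),\qquad\forall p\in\mathcal P.\tag{4}$$

Section 4.2 derives this property from the usual local conditions. It places no restriction on the suboptimal local minima.

## 4. THEORETICAL DEVELOPMENT

We first state what is required of the relaxations. The next definition adapts the C-systems of [1] to control functions.

**Definition 4.1**
Let $Q\subset\mathcal P$ be convex, and let $X(t)$ be intervals containing $x(t,p)$ for all $p\in Q$. Borel functions $u,o:I\times P\times\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ of $(t,v,\phi,\psi)$ form a *C-system on $Q$* if

1. they are bounded for $\phi=\psi=0$ and uniformly Lipschitz in $(\phi,\psi)$,
2. the components of $u$ and $-o$ are convex in $(v,\phi,\psi)$, nondecreasing in $\phi$ and nonincreasing in $\psi$,
3. $u(t,v,z,z)\le f(t,v,z)\le o(t,v,z,z)$ for $(v,z)\in P\times X(t)$.

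The associated state relaxations $c,C$ and lower bounding function $J_Q$ are given by

$$\dot c=u(t,p,c,C),\qquad\dot C=o(t,p,c,C),\qquad c(0)=C(0)=x_0,$$
$$J_Q(p)=\inf\{\Phi(z):z\in C(I;\mathbb R^n),\ c(\cdot,p)\le z\le C(\cdot,p)\}.$$

**Definition 4.2**
A procedure for generating C-systems is *accurate* if, given $\delta\in(0,d_PT]$ and a nonempty convex $Q$ of width at most $\delta$, it returns a C-system on $Q$ such that

$$(o_i-u_i)(t,v,\phi,\psi)\le K\Big(|\psi-\phi|+\delta^2+\delta\sum_{k=1}^m\omega_k(v,b_k)\Big)\tag{5}$$

for all $i$, $t\in I$, $v,b\in P$ and $\phi\le\psi$.

An accurate procedure is constructed in §5. One such procedure is fixed from now on.

**Lemma 4.1**
$J_Q$ is convex on $Q$, and

$$0\le J(p)-J_Q(p)\le K\delta\big(\delta+\Omega_I(p,q)\big),\qquad\forall p\in Q,\ \forall q\in\mathcal P.\tag{6}$$

*Proof*
By Lemma A.2, $c(t,\cdot)$ is convex, $C(t,\cdot)$ is concave and $c\le x\le C$. The set of pairs $(p,z)$ with $c(\cdot,p)\le z\le C(\cdot,p)$ is therefore convex, so $J_Q$ is convex, and $J_Q\le J$. Apply (5) with $b=q(t)$, and then Gronwall's inequality, to bound $\max_t|C-c|$ by the right side of (6). The result follows because $\Phi$ is Lipschitz. ∎

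Since $q$ is arbitrary in (6), it may be taken to be an unknown global minimizer.

Let $V\subset\mathcal P$ be nonempty, convex and closed in $L^1$. It may be $\mathcal P$ itself or a control parametrization. Put $\delta_l=2^{-l}d_PT$.

**Algorithm 4.1**
Set $\mathcal N_0=\{V\}$ and $UBD=+\infty$. For $l=0,1,\dots$, with $\delta=\delta_l$:

1. *Bound.* For each node $Q\in\mathcal N_l$, compute $LBD_Q=\inf_QJ_Q$ and a control $p_Q\in Q$ with $J_Q(p_Q)\le LBD_Q+\delta^2$. Replace $UBD$ by $\min(UBD,J(p_Q))$. When all nodes have been treated, stop if $UBD-\min_QLBD_Q\le\varepsilon$.
2. *Reduce.* Replace each $Q$ by $Q'=\{p\in Q:J_Q(p)\le UBD\}$, and discard the empty sets.
3. *Choose a mesh.* Divide $I$ into $8m2^l$ equal steps. For each $Q'$, pick $q\in Q'$ and set $t_0=0$. Until $t_N=T$ is reached, let $t_{i+1}$ be the last grid point such that
$$\sup_{p\in Q'}\Omega_{[t_i,t_{i+1}]}(p,q)\le\delta/8.\tag{7}$$
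4. *Branch.* Draw $\zeta_l$ uniformly from $[0,1)$, independently of earlier draws. Partition each $Q'$ according to the integers
$$\lfloor\zeta_l+4y_k(t_i,p)/\delta\rfloor,\qquad1\le k\le m,\quad1\le i<N.\tag{8}$$
The nonempty parts form $\mathcal N_{l+1}$.

All other choices are made by fixed measurable rules. By (1), a single grid step always satisfies (7). The supremum in (7) is a convex program, because its objective is concave. It is nondecreasing in $t_{i+1}$, so each mesh point can be found by binary search.

### 4.1. Convergence properties

**Theorem 4.1**
For any values of the $\zeta_l$, Algorithm 4.1 stops after at most $\exp(K/\varepsilon)$ nodes, with

$$UBD-\varepsilon\le\min_QLBD_Q\le\min_VJ\le UBD .$$

If (5) holds without its last term, the bound improves to $\exp(K\varepsilon^{-1/2})$.

*Proof*
All nodes are convex, and $V$ has width at most $\delta_0$. Let $p,p'$ lie in the same child of $Q'$, and let $t\in[t_i,t_{i+1}]$. By (8), (7) and (1),

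$$|y_k(t,p)-y_k(t,p')|\le\frac\delta4+\int_{t_i}^{t_{i+1}}\big(|p_k-q_k|+|p'_k-q_k|\big)\,ds\le\frac\delta2 .$$

So the nodes of $\mathcal N_l$ have width at most $\delta_l$, and Lemma 4.1 applies to them. A minimizer of $J$ on $V$ is never removed in Step 2, which gives $\min_QLBD_Q\le\min_VJ$.

For every node $Q$,

$$UBD-LBD_Q\le J(p_Q)-J_Q(p_Q)+\delta^2.\tag{9}$$

By (6) and (1), the right side is at most $K\delta$, or $K\delta^2$ in the second case. The last level therefore satisfies $2^l\le K/\varepsilon$, or $2^l\le K\varepsilon^{-1/2}$.

Each integer (8) takes at most five values on $Q'$, so a node has at most $5^{mN}$ children. Since $N\le8m2^l$, induction gives $\#\mathcal N_l\le5^{8m^22^l}$. Summation over the levels completes the proof. ∎

The next lemma is the reason why $N$ stays bounded for nondegenerate problems.

**Lemma 4.2**
Let $p^*\in\mathcal P$ and $\sigma\in L^\infty$. Suppose that $D(p)=\int_I\sigma\cdot(p-p^*)\,dt\ge\gamma\|p-p^*\|_1^2$ on $\mathcal P$. Then for each $s>0$ there is a function $H_s\ge0$ with $\int_IH_s\,dt\le s/(4\gamma)$ such that

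$$\Omega_S(p,p^*)\le m\int_SH_s\,dt+\frac{mD(p)}s\tag{10}$$

for all $p\in\mathcal P$ and measurable $S\subset I$. In particular, $\Omega_I(p,p^*)\le m\sqrt{D(p)/\gamma}$.

*Proof*
Define

$$H_s(t)=\max_{v\in P}\Big\{\sum_k|v_k-p_k^*(t)|-\frac{\sigma(t)\cdot(v-p^*(t))}s\Big\}\ge0 .$$

Choose a measurable maximizer $q\in\mathcal P$, and put $\mu=\|q-p^*\|_1$. Then

$$\int_IH_s\,dt=\mu-\frac{D(q)}s\le\mu-\frac{\gamma\mu^2}s\le\frac s{4\gamma}.$$

The affine function $v\mapsto H_s(t)+\sigma(t)\cdot(v-p^*(t))/s$ majorizes $|v_k-p_k^*(t)|$ on $P$. It therefore majorizes $\omega_k(v,p_k^*(t))$.

The control equal to $p^*$ on $S$ and to $p$ elsewhere has $D\ge0$, so $\int_S\sigma\cdot(p-p^*)\,dt\le D(p)$. Integrating over $S$ and summing over $k$ gives (10). Taking $S=I$ and minimizing over $s$ gives the last assertion. ∎

The following theorem is the central result.

**Theorem 4.2**
Suppose that (3) is nondegenerate and that $\min_VJ\le J^*+\varepsilon$. Then Algorithm 4.1 creates at most $K\log(1/\varepsilon)$ nodes and solves at most $K\log^2(1/\varepsilon)$ convex programs, both in expectation. The constant $K$ is independent of $V$ and $\varepsilon$.

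*Proof*
*Step 1: localization.* Write $\Delta(p)=J(p)-J^*$, and let $p\in Q\in\mathcal N_l$. By (4), $D_j(p)\le\Delta(p)$ for some $j$. Use (6) with $q=p^j$, and then Lemma 4.2, to obtain

$$J(p)-J_Q(p)\le K\delta\big(\delta+\sqrt{\Delta(p)}\big).\tag{11}$$

The right side is at most $\Delta(p)/2+K\delta^2$. Hence

$$\Delta(p)\le2\big(J_Q(p)-J^*\big)+K\delta^2.\tag{12}$$

A node $Q$ with the smallest lower bound has $J_Q(p_Q)\le J^*+\varepsilon+\delta^2$. By (12),

$$UBD-J^*\le\Delta(p_Q)\le2\varepsilon+K\delta^2 .$$

Then (9) and (11) give $UBD-LBD_Q\le K\delta(\delta+\sqrt\varepsilon)$. So if the algorithm does not stop at level $l$, then $\varepsilon\le K\delta_l^2$. In particular, there are at most $K\log(1/\varepsilon)$ levels.

At a level where the algorithm does not stop, $UBD-J^*\le K\delta^2$. By (12) and (4), there is a constant $K_0$ such that every reduced set satisfies

$$Q'\subset\bigcup_j\{p\in\mathcal P:D_j(p)\le K_0\delta^2\}.\tag{13}$$

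The $j$th set on the right lies in the ball

$$\mathcal B_{j,l}=\{p:\|p-p^j\|_w\le R\delta_l\},\qquad R=\sqrt{K_0/\gamma}.$$

*Step 2: the meshes are bounded.* Choose $l_0$ so that $(2R+1)\delta_{l_0}<\|p^j-p^{j'}\|_w$ whenever $j\ne j'$. For $l\ge l_0$, the width bound forces $Q'$ into a single set of (13). Apply Lemma 4.2 to the corresponding minimizer, with $s=32mK_0\delta$. By the last inequality of (1),

$$\Omega_S(p,q)\le2m\int_SH_s\,dt+\frac\delta{16}\quad(p,q\in Q'),\qquad\int_IH_s\,dt\le\frac{8mK_0\delta}\gamma .$$

By the choice of $t_{i+1}$, each interval $[t_i,t_{i+2}]$ violates (7). The integral of $H_s$ over it thus exceeds $\delta/(32m)$. There are $\lfloor N/2\rfloor$ such intervals with disjoint interiors, so

$$\lfloor N/2\rfloor\le256m^2K_0/\gamma .$$

For $l<l_0$ we have $N\le8m2^{l_0}$. Hence $N\le\bar N$ at all nodes, for a constant $\bar N$.

*Step 3: cuts do not accumulate.* Fix $j$ and $l$. For $i\le l+1$, let $Z_i$ be the number of nodes of $\mathcal N_i$ that meet $\mathcal B_{j,l}$, with $Z_i=0$ if level $i$ is not reached.

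Let $i\le l$, and condition on $\zeta_0,\dots,\zeta_{i-1}$. This determines the nodes of level $i$, their reductions and their meshes. On $\mathcal B_{j,l}$, each quantity $4y_k(t,p)/\delta_i$ varies in a fixed interval of length $8R2^{i-l}$. So a given integer (8) is nonconstant on the ball with probability at most $8R2^{i-l}$.

If all the integers of a node are constant on the ball, at most one of its children meets the ball. Otherwise at most $5^{m\bar N}$ do. Consequently,

$$\mathbb EZ_{i+1}\le\big(1+8Rm\bar N\,5^{m\bar N}2^{i-l}\big)\,\mathbb EZ_i .$$

Since $Z_0\le1$ and $\sum_{i\le l}2^{i-l}\le2$, we obtain $\mathbb EZ_{l+1}\le K$. By (13), every node of $\mathcal N_{l+1}$ meets one of the $M$ balls. The expected size of each level is therefore bounded, which proves the node count.

A node at level $l$ needs one bounding program, one program to select $q$, at most $K\bar N(l+1)$ programs for the binary searches, and a bounded number of feasibility problems to list its children. Summing over the levels proves the second count. ∎

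Averaging a minimizer over stages of length $h$ changes it by at most $d_Ph$ in $\|\cdot\|_w$. By Lemma A.1, Theorem 4.2 thus covers all piecewise constant parametrizations with at least $K/\varepsilon$ equal stages. A node of level $l$ is described by $V$, by $l$ convex sublevel constraints and by at most $Kl$ linear inequalities.

**Remark 4.1**
If $M=1$, randomness can be removed. Set $\zeta_l=0$, and before choosing the mesh replace the reduced sets by the convex hull of their union. The width estimate for the children and Steps 1 and 2 of the proof are unchanged, because the right side of (13) is now convex. The hull has width at most $2R\delta$, so every level has at most $(8R+2)^{m\bar N}$ nodes. The price is a more complicated description of the nodes.

### 4.2. Nondegeneracy

For a subgradient $\Lambda$ of $\Phi$ at $x(\cdot,p^*)$, the *first variation* is $D(p)=\Lambda\hat\xi$. Here $\hat\xi$ is the linearized response to $p-p^*$, with $\hat\xi(0)=0$, defined in Lemma A.1. The first variation has the form $\int_I\sigma\cdot(p-p^*)\,dt$ with $\sigma\in L^\infty$. For a linear cost, $\sigma$ is the switching function.

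**Theorem 4.3**
Suppose that (3) has finitely many global minimizers. Suppose that for each such $p^*$ there is $\gamma>0$ such that

1. $J(p)-J^*\ge\gamma\|p-p^*\|_1^2$ on an $L^1$ neighborhood of $p^*$ in $\mathcal P$, and
2. some first variation satisfies $D(p)\ge\gamma\|p-p^*\|_1^2$ on $\mathcal P$.

Then (3) is nondegenerate.

*Proof*
By Lemma A.1 and convexity of $\Phi$, $D(p)\le J(p)-J^*+K\|p-p^*\|_1^2$. Hence $D\le K(J-J^*)$ on the given neighborhood.

Any minimizing sequence has a subsequence converging weakly to a minimizer. Along it the corresponding $D$ tends to zero, so by Condition 2 the convergence holds in $L^1$. Thus $J-J^*$ has a positive lower bound outside the given neighborhoods, while the functionals $D$ are bounded. Dividing them by a large constant gives (4). ∎

For almost every initial state, Condition 1 and the finiteness assumption can be dispensed with for the following class of minimizers. For $e\in\mathbb R^m$, write $g_e=\sum_{k=1}^m e_kg_k$. Two fields $g,g'$ *commute* if $D_zg\,g'=D_zg'\,g$ everywhere.

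**Definition 4.3**
Let the cost be linear. A minimizer $p^*$ with switching function $\sigma^*$ is *regular* if, for some $\gamma>0$,

1. $\int_I\sigma^*\cdot(p-p^*)\,dt\ge\gamma\|p-p^*\|_1^2$ on $\mathcal P$, and
2. $I$ is a finite union of intervals, each with a subspace $E\subset\mathbb R^m$ such that the fields $g_e$, $e\in E$, commute and
$$\sigma^*(t)\cdot(v-p^*(t))\ge\gamma\operatorname{dist}(v-p^*(t),E)^2$$
for all $v\in P$ and almost every $t$ in that interval.

With a single input, Condition 2 always holds with $E=\mathbb R$.

**Theorem 4.4**
Let the cost be linear. For every $x_0$ outside a Lebesgue null set, the following holds. If some global minimizer is regular, then it is the only global minimizer and (3) is nondegenerate.

*Proof*
Write $J(z,p)$ for the cost with initial state $z$, and let $W(z)=\min_pJ(z,p)$. By Lemma A.1, $W$ is Lipschitz, and

$$W(z')\le W(z)+\lambda(0)\cdot(z'-z)+K|z'-z|^2,$$

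where $\lambda$ is the adjoint of a minimizer at $z$. Thus $W-K|\cdot|^2$ is concave. By Theorem 2.2, for almost every $x_0$ there are $\pi\in\mathbb R^n$ and $L$ such that

$$F(z,p)=J(z,p)-W(x_0)-\pi\cdot(z-x_0)+L|z-x_0|^2\ge0$$

for all $p\in\mathcal P$ and all $z$ near $x_0$. Since $W$ is Lipschitz, this holds for all $z$ after $L$ is enlarged.

Fix such an $x_0$ and a regular minimizer $p^*$, with state $x^*$ and adjoint $\lambda^*$. Since $F(x_0,p^*)=0$, differentiation in $z$ gives $\lambda^*(0)=\pi$.

Let $p\in\mathcal P$ and $\eta>\sqrt{J(p)-J^*}$. Apply Theorem 2.1 to $F$ on $\mathbb R^n\times\mathcal P$, with the metric $|z-z'|+\|p-p'\|_1$. This gives a point $(z,q)$ within $\eta$ of $(x_0,p)$. Let $x,\lambda,\sigma$ be its state, adjoint and switching function, and put

$$\iota(t)=\eta+|x(t)-x^*(t)|+|\lambda(t)-\lambda^*(t)|.$$

Varying $z$ gives $|\lambda(0)-\pi+2L(z-x_0)|\le\eta$. Hence $\iota(0)\le K\eta$.

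Let $S=[s,s+h]$ lie in the closure of one of the intervals of Definition 4.3, and let $\Pi$ be the orthogonal projection on its subspace $E$. Set

$$\mu=\sum_k\int_S|q_k-p_k^*|\,dt,\qquad\nu=\int_S\operatorname{dist}(q-p^*,E)\,dt,\qquad G=\int_S\sigma^*\cdot(q-p^*)\,dt .$$

Then $\nu\le\mu$. Condition 1, applied to the control equal to $q$ on $S$ and $p^*$ elsewhere, gives $\gamma\mu^2\le G$. Condition 2 and the Cauchy–Schwarz inequality give $\gamma\nu^2\le hG$.

Moving $q$ toward $p^*$ on $S$ in Ekeland's inequality gives $\int_S\sigma\cdot(q-p^*)\,dt\le\eta\mu$. Therefore

$$G\le\eta\mu+\mu\max_S|\Pi(\sigma-\sigma^*)|+\nu\max_S|\sigma-\sigma^*|.\tag{14}$$

Gronwall's inequality for the state and adjoint equations gives

$$\max_S\iota+\max_S|\sigma-\sigma^*|\le K(\iota(s)+\mu).\tag{15}$$

The projection satisfies a better estimate. For $e\in E$,

$$\frac d{dt}(\sigma\cdot e)=\lambda\cdot\big(\partial_tg_e+D_zg_e\,f-D_zf\,g_e\big).$$

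The expression in parentheses is bounded, Lipschitz in the state and affine in the control. By commutation, it is unchanged when an element of $E$ is added to the control. Subtracting the same formula for $\sigma^*$ and integrating yields

$$\max_S|\Pi(\sigma-\sigma^*)|\le K(\iota(s)+h\mu+\nu).$$

Substituting this and (15) into (14) gives

$$G\le K\big(\iota(s)\mu+h\mu^2+\mu\nu\big)\le K\iota(s)\sqrt G+K(h+\sqrt h)\,G .$$

Fix $h$ so small that the last term is at most $G/2$. This choice is independent of $p$ and $\eta$. Then $\mu\le K\iota(s)$, and by (15), $\iota(s+h)\le K\iota(s)$.

A fixed finite number of such intervals partitions $I$. Hence $\|q-p^*\|_1\le K\eta$, and so $\|p-p^*\|_1\le K\eta$. Letting $\eta$ decrease gives

$$\|p-p^*\|_1^2\le K(J(p)-J^*),\qquad\forall p\in\mathcal P .$$

Thus $p^*$ is the only minimizer, and Theorem 4.3 applies. ∎

**Corollary 4.1**
For almost every $x_0$, the conclusions of Theorem 4.2 and Remark 4.1 hold in each of the following cases.

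(a) The cost is $\varphi(x(T))+\int_I[\ell(t,x)+r(p)]\,dt$, where $r$ is Lipschitz and strongly convex on the control set. Here $\varphi$ is $C^3$ and $\ell$ is $C^2$, and both are bounded together with these derivatives. The algorithm is applied to the epigraph formulation below.

(b) The cost is linear, $P$ is an interval, and the switching function of some global minimizer satisfies $|\{t:|\sigma_k^*(t)|\le s\}|\le Ks$ for all $k$ and $s>0$. In addition, $g_k$ and $g_{k'}$ commute whenever $\sigma_k^*$ and $\sigma_{k'}^*$ have a common zero.

*Proof*
(a) Let $P^0$ be the original control set, and take

$$P=\{(w,s):w\in P^0,\ r(w)\le s\le\max\nolimits_{P^0}r\}.$$

Add a state with rate $s+\ell+\nabla\varphi\cdot f$, and minimize its final value. Its initial value only adds a constant to the cost, so the exceptional set is null in the original state space.

The component of $\sigma^*$ multiplying $s$ equals one. By the minimum principle and strong convexity, $p^*=(w^*,r(w^*))$, and for some $\alpha>0$,

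$$\sigma^*\cdot\big((w,s)-p^*\big)\ge(s-r(w))+\alpha|w-w^*|^2 .$$

Since $s-r(w)$ is bounded and nonnegative and $r$ is Lipschitz, the right side is at least $|(w,s)-p^*|^2/K$. This is Condition 2 of Definition 4.3 with $E=\{0\}$. Condition 1 follows by the Cauchy–Schwarz inequality.

(b) The minimum principle gives $\sigma^*\cdot(v-p^*)=\sum_k|\sigma_k^*||v_k-p_k^*|$. With $\mu_k=\int_I|p_k-p_k^*|\,dt$,

$$\int_I|\sigma_k^*||p_k-p_k^*|\,dt\ge\sup_{s>0}s(\mu_k-Kd_Ps)=\frac{\mu_k^2}{4Kd_P}.$$

This proves Condition 1. Near any $\tau\in I$, Condition 2 holds with $E$ spanned by the axes $k$ for which $\sigma_k^*(\tau)=0$. Compactness of $I$ completes the proof. ∎

### 4.3. Singular arcs

In this subsection the cost is linear. The following definition describes the methods to which the lower bound applies.

**Definition 4.4**
Let $Q$ be any subset of $\mathcal P$. A function $J_Q$ on $Q$ is a *pointwise bound* if there are convex sets $P(t)\subset P$, intervals $X(t)$, and convex functions $F_i(t,\cdot,\cdot)\le a_if_i(t,\cdot,\cdot)$ on $P(t)\times X(t)$ with the following property. For each $p\in Q$, the pair $(p(t),x(t,p))$ lies in $P(t)\times X(t)$ almost everywhere, and

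$$J_Q(p)\le a\cdot x_0+\int_I\sum_iF_i(t,p(t),x(t,p))\,dt,$$

where the integrand is measurable. An *$\varepsilon$-certificate* is a family of pointwise bounds $(Q,J_Q)$ such that each $p\in\mathcal P$ lies in some $Q$ with $J_Q(p)\ge J^*-\varepsilon$. That member is said to *certify* $p$.

Every C-system of Definition 4.1 gives a pointwise bound. Indeed, by monotonicity one may take

$$F_i(t,v,z)=a_i^+u_i(t,v,z,z)-a_i^-o_i(t,v,z,z).$$

The same choice works for the construction in [1], because McCormick's rules are inclusion monotonic [3]. More generally, the definition covers any method which bounds an integral cost by integrating a convex underestimator of the integrand over the state bounds, as in [22]. It does so even if the state bounds are exact and the underestimator is evaluated on the exact trajectory. It does not cover bounds obtained by other means, such as a convexity test for $J$ or an oracle for the range of the final state.

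The bounds computed in a completed branch-and-reduce run on $\mathcal P$ form a certificate if they are pointwise, whatever the branching rule. Each control is either removed by one of these bounds or lies in a final node.

**Theorem 4.5**
Let $p^*$ be a global minimizer, with state $x^*$. Suppose that it has a singular arc: for some $e\ne0$, $p^*(t)\pm e\in P$ for almost every $t$ near a time $\tau\in(0,T)$. Put $g=g_e$, with components $g^j$, and let $\mathcal A=\{j:g^j(\tau,x^*(\tau))\ne0\}$ index the directly actuated states. Assume one of the following.

1. $a_i\,\partial g^i/\partial z_j\ne0$ at $(\tau,x^*(\tau))$ for some $i$ and some $j\in\mathcal A$. In this case set $\kappa=1$.
2. $p^*$ is continuous at $\tau$, and $a_i\,d^{\mathsf T}D_z^2f_i(\tau,p^*(\tau),x^*(\tau))\,d<0$ for some $i$ and some unit vector $d$ supported in $\mathcal A$. In this case set $\kappa=2$.

Then there is $\alpha>0$ such that, for all small $\varepsilon$, every $\varepsilon$-certificate has at least $\exp(\alpha\varepsilon^{-1/\kappa})$ members.

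*Proof*
Choose a short interval $S$ about $\tau$, inside the arc, on which the assumed strict condition holds uniformly for states near $x^*(t)$. Shorten it so that $|g^j(t,x^*(t))|\ge16\beta$ on $S$ for all $j\in\mathcal A$, with some $\beta>0$.

Divide $S$ into $N$ blocks of length $h=|S|/N$. Let $\chi_k$ equal $1$ on the first half of block $k$, $-1$ on its second half, and $0$ elsewhere. For a word $w\in\{-1,0,1\}^N$, define

$$Y(t)=\int_0^t\sum_kw_k\chi_k\,ds,\qquad p^w=p^*+\dot Ye\in\mathcal P .$$

Call $w$ *sparse* if it has at most $\theta N$ nonzero letters. The number $\theta\in(0,1/4]$ is fixed below. The constants $K,\beta_1,\beta_2$ do not depend on $\theta$ or $N$.

*Step 1: states and costs of sparse words.* Write

$$\xi=x(\cdot,p^w)-x^*=Yg^*+r,\qquad g^*(t)=g(t,x^*(t)).$$

The function $g^*$ is Lipschitz, and $\dot r=f(t,p^w,x^*+\xi)-f(t,p^w,x^*)-Y\dot g^*$. Hence, using Gronwall's inequality,

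$$|\dot r|\le K(|r|+|Y|),\qquad\max_I|r|\le K\int_I|Y|\,dt\le K\theta h.\tag{16}$$

In particular, $\int_I(|r|^2+|\xi|^2)\,dt\le K\int_IY^2dt$.

The minimum principle gives $\lambda^*\cdot g^*=0$ on $S$. Let $\varrho(t)=D_zg(t,x^*)^{\mathsf T}\lambda^*$, which is Lipschitz. Integrating the derivative of $\lambda^*\cdot\xi$ and using Taylor's formula gives

$$J(p^w)-J^*\le K\int_I|\xi|^2dt+\int_S\dot Y\,\varrho\cdot(Yg^*+r)\,dt .$$

Since $Y$ vanishes at both ends of $S$, the last integral equals

$$-\int_S\Big(\frac{Y^2}2\frac d{dt}(\varrho\cdot g^*)+Y\frac d{dt}(\varrho\cdot r)\Big)dt .$$

By (16), it follows that

$$J(p^w)-J^*\le K\int_IY^2dt\le K\theta h^2.\tag{17}$$

*Step 2: a member with many wide blocks certifies no sparse word.* Fix a member $(Q,J_Q)$, and let $\mathcal W$ be the set of sparse words with $p^w\in Q$. Call block $k$ *wide* if $\mathcal W$ contains a word with $w_k=1$ and a word with $w_k=-1$.

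Take $\theta$ so small that (16) gives $|r|\le\beta h$. On the middle half of a block with a nonzero letter, $|Y|\ge h/4$. So for almost every $t$ in the middle half of a wide block,

$$p^*(t)\pm e\in P(t),\qquad x_j^*(t)+[-3\beta h,3\beta h]\subset X_j(t)\quad(j\in\mathcal A).$$

Let $w\in\mathcal W$ have the letter $0$ in this block, and put $z=x(t,p^w)$. Then $p^w(t)=p^*(t)$ and $|z-x^*(t)|\le\beta h$. Hence $z\pm\beta hd\in X(t)$ for every unit vector $d$ supported in $\mathcal A$. For $s\in\{-1,0,1\}$, convexity gives

$$F_i(t,p^*,z)\le\frac{a_i}2\big[f_i(t,p^*+se,z+\beta hd)+f_i(t,p^*-se,z-\beta hd)\big].$$

In Case 1, let $d$ be the $j$th unit vector. The right side is then

$$a_if_i(t,p^*,z)+s\beta h\,a_i\frac{\partial g^i}{\partial z_j}(t,z)+O(h^2),$$

and we choose $s=\pm1$ to make the middle term negative. In Case 2, take $s=0$ and the given $d$. In both cases, for small $h$,

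$$F_i(t,p^*,z)\le a_if_i(t,p^*,z)-\beta_1h^\kappa,\qquad\beta_1>0 .$$

Suppose that at least $N/2$ blocks are wide. Then every $w\in\mathcal W$ has the letter $0$ in at least $N/4$ wide blocks, whose middle halves have total length at least $|S|/8$. With $\beta_2=\beta_1|S|/16$, inequality (17) gives

$$J_Q(p^w)\le J^*+K\theta h^2-2\beta_2h^\kappa .$$

Decrease $\theta$ so that $K\theta\le\beta_2$. Let $N$ be the largest integer with $\beta_2h^\kappa>\varepsilon$. For small $\varepsilon$ we have $h\le1$, and hence $J_Q(p^w)<J^*-\varepsilon$ for all $w\in\mathcal W$.

*Step 3: counting.* Draw the letters of $w$ independently, with probability $\theta/4$ for each of $1$ and $-1$. By Markov's inequality, $w$ is sparse with probability at least $1/2$.

A member that certifies some sparse word has more than $N/2$ blocks that are not wide. In each of them, one nonzero letter is absent from all words of $\mathcal W$. So $\mathcal W$ has probability at most $(1-\theta/4)^{N/2}\le e^{-\theta N/8}$. The certificate must therefore have at least $\frac12e^{\theta N/8}$ members. Since $N$ is of order $\varepsilon^{-1/\kappa}$, the result follows. ∎

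By Theorem 4.1, Algorithm 4.1 with $V=\mathcal P$ uses $\exp(\Theta(1/\varepsilon))$ nodes in Case 1, and no method based on pointwise bounds has a smaller order in the exponent. In Case 2 the same holds with $\exp(\Theta(\varepsilon^{-1/2}))$, provided that $g_1,\dots,g_m$ are independent of the state and the relaxations of §5 are used.

## 5. COMPUTING STATE RELAXATIONS

It remains to construct an accurate procedure. Let $Q$ be convex with width at most $\delta$. Choose $\bar p\in Q$, and put $\bar x=x(\cdot,\bar p)$ and $\rho=K_1\delta$, with $K_1$ from Lemma A.1. Then the intervals $X(t)=\bar x(t)+[-\rho,\rho]^n$ are state bounds for $Q$.

Use the conventions $v_0=1$, $P_0=\{1\}$ and $\omega_0=0$. Let $A_{ijk}(t)$ be the $(i,j)$ entry of $D_zg_k(t,\bar x(t))$, for $0\le k\le m$. Bounds on the second derivatives give a constant $K_2$ such that, on $P\times X(t)$,

$$\Big|f_i(t,v,z)-f_i(t,v,\bar x)-\sum_{j,k}A_{ijk}\,v_k(z_j-\bar x_j)\Big|\le K_2\rho^2.\tag{18}$$

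The products in (18) are relaxed by means of

$$B_k(v,s,s')=\max_{b\in P_k}\big\{b^+s-b^-s'-\rho\,\omega_k(v,b)\big\}.$$

Put $L_{jk}=B_k(v,\phi_j-\bar x_j,\psi_j-\bar x_j)$ and $L'_{jk}=B_k(v,\bar x_j-\psi_j,\bar x_j-\phi_j)$, and define

$$\begin{aligned}u_i&=f_i(t,v,\bar x)-K_2\rho^2+\sum_{j,k}\big(A_{ijk}^+L_{jk}+A_{ijk}^-L'_{jk}\big),\\ o_i&=f_i(t,v,\bar x)+K_2\rho^2-\sum_{j,k}\big(A_{ijk}^+L'_{jk}+A_{ijk}^-L_{jk}\big).\end{aligned}\tag{19}$$

**Theorem 5.1**
The procedure (19) is accurate. If $g_1,\dots,g_m$ are independent of the state, then (5) holds without its last term.

*Proof*
The function $B_k$ is convex and lower semicontinuous. It is uniformly Lipschitz in $(s,s')$, nondecreasing in $s$, nonincreasing in $s'$, and bounded for $s=s'=0$. Since $f$ is affine in $v$, Conditions 1 and 2 of Definition 4.1 follow.

If $|s|\le\rho$, then $bs-\rho\,\omega_k(v,b)\le bs-\rho|v_k-b|\le v_ks$. Thus $B_k(v,s,s)\le v_ks$. Together with (18), this gives Condition 3.

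Using the same $b_k\in P_k$ in both maxima gives

$$L_{jk}+L'_{jk}\ge-|b_k|(\psi_j-\phi_j)-2\rho\,\omega_k(v,b_k).$$

Since $o_i-u_i=2K_2\rho^2-\sum_{j,k}|A_{ijk}|(L_{jk}+L'_{jk})$, inequality (5) follows. If the input fields are independent of the state, then $A_{ijk}=0$ for $k\ge1$. ∎

When $P$ is an interval, $\omega_k(\cdot,b)$ is a secant, and $B_k(v,s,s)$ is McCormick's underestimator [2] of the product $v_ks$. The maximum defining $B_k$ is then attained at an endpoint of $P_k$ or at $0$, and the objective in (7) is affine. Once $\bar x$ is known, evaluating $c$ and $C$ requires one integration of $2n$ equations, as in [1].

## 6. SAMPLE PROBLEMS

**Example 6.1**
Consider the harvesting model

$$\dot x_1=x_1(1-x_1)-px_1,\qquad\dot x_2=px_1,\qquad x(0)=(s,0),$$

with $P=[0,1]$ and $0<s\le1/2$. The sum of final stock and harvest is maximized, so

$$J(p)=-x_1(T)-x_2(T)=-s-\frac T4+\int_I\Big(x_1-\frac12\Big)^2dt .$$

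Every trajectory satisfies $se^{-T}\le x_1\le\tilde x$, where $\tilde x$ is the unharvested stock. This stock reaches $1/2$ at time $\tau_s=\log((1-s)/s)$. Hence the optimal control is $0$ before $\tau_s$ and $1/2$ afterwards.

Suppose that $\tau_s>T$. Then $1-\tilde x-x_1$ has a positive lower bound on $I$, and $\xi=\tilde x-x_1$ satisfies $\dot\xi=(1-\tilde x-x_1)\xi+px_1\ge se^{-T}p$. For some $\alpha>0$, therefore,

$$J(p)-J^*=\int_I(1-\tilde x-x_1)\,\xi\,dt\ge\alpha\int_I(T-t)p\,dt\ge\frac\alpha2\|p\|_1^2 .$$

The problem is nondegenerate, and $O(\log(1/\varepsilon))$ nodes suffice.

Suppose instead that $\tau_s<T$. Then Case 1 of Theorem 4.5 holds with $e=1/2$, $i=2$ and $j=1$. In the stated formulation, pointwise bounds need $\exp(\Theta(1/\varepsilon))$ nodes. The complexity thus changes from logarithmic to exponential as the initial stock crosses $1/(1+e^T)$. By Corollary 4.1, adding any positive multiple of $\int_Ip^2dt$ to the cost restores the logarithmic bound for almost every $s$.

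**Example 6.2**
The order $\log(1/\varepsilon)$ in Theorem 4.2 cannot be improved in general with pointwise bounds. Let $T=1$, $P=\{v:v_1^2\le v_2\le1\}$ and

$$\dot x_1=p_1,\qquad\dot x_2=p_2-x_1^2,\qquad x(0)=0,\qquad J=x_2(1).$$

Since $x_1(t)^2\le t\int_Ip_2\,ds$, we have $J(p)\ge\frac12\int_Ip_2\,dt\ge\frac18\|p\|_1^2$. The problem is nondegenerate, with $J^*=0$.

Consider the constant controls $p^s=(s,s^2)$ with $s\in\{1,8^{-1},8^{-2},\dots\}$ and $s^2\ge\varepsilon$. They give $x_1=st$ and $J=2s^2/3$. If $Q$ contains three of them, with $s'<s<s''$, then $X_1(t)\supset[s't,s''t]$. Comparing $F_2$ with the secant of $-z_1^2$ gives

$$J_Q(p^s)\le\frac23s^2-\frac13(s-s')(s''-s)\le\Big(\frac23-\frac{49}{24}\Big)s^2<-\varepsilon .$$

Each member thus certifies at most two of these controls. Every $\varepsilon$-certificate therefore has at least $\frac12\log_{64}(1/\varepsilon)$ members.

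## 7. CONCLUSION

For nondegenerate control-affine problems, C-systems combined with range reduction and an adaptive choice of branching times certify global optimality with a bounded expected number of nodes per digit of accuracy. The bound holds for measurable controls and uniformly over sufficiently accurate parametrizations. For smooth problems without state constraints and with a strongly convex control cost, it holds for almost every initial state. Singular arcs satisfying the hypotheses of Theorem 4.5 make every method based on pointwise bounds exponential. Neither better branching nor tighter intervals $X(t)$ in the pointwise relaxations can remove this obstruction.

The two classes are not exhaustive. Degenerate switching, chattering, and singular arcs with a convex cost rate are not classified here. The lower bound also depends on how the cost is written. In Example 6.1, the integral form of $J$ has a convex integrand and lies outside Theorem 4.5. Whether a systematic reformulation can give logarithmic complexity in the presence of singular arcs remains open.

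## A. SUPPORTING MATERIAL

The following estimates are standard. For the first, see also [23].

**Lemma A.1**
1. There is a constant $K_1$, computable from the bounds in Assumption 3.1, such that $|x(t,p)-x(t,q)|\le K_1\|p-q\|_w$ for all $t\in I$ and $p,q\in\mathcal P$.
2. Let $x$ and $x+\xi$ solve (2) with initial states $z,z'$ and controls $q,p$, respectively. Let $\hat\xi$ solve
$$\frac{d\hat\xi}{dt}=D_zf(t,q,x)\hat\xi+\sum_{k=1}^m(p_k-q_k)g_k(t,x),\qquad\hat\xi(0)=z'-z .$$
With $\mu=|z'-z|+\|p-q\|_1$, we have $\max_I|\xi|\le K\mu$ and $\max_I|\xi-\hat\xi|\le K\mu^2$. For a linear cost,
$$a\cdot\hat\xi(T)=\lambda(0)\cdot(z'-z)+\int_I\sigma\cdot(p-q)\,dt,$$
where $\lambda$ and $\sigma$ belong to $(z,q)$.

*Proof*
In the notation of Part 2,

$$\xi(t)=z'-z+\int_0^t[f(s,p,x+\xi)-f(s,p,x)]\,ds+\sum_{k=1}^m\int_0^t(p_k-q_k)g_k(s,x)\,ds .$$

The last sum is bounded by $K\|p-q\|_1$. The functions $s\mapsto g_k(s,x(s))$ are uniformly bounded and Lipschitz, so integration by parts also bounds it by $K\|p-q\|_w$. Gronwall's inequality gives Part 1 and the bound on $\xi$.

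By Taylor's formula, $|\frac d{dt}(\xi-\hat\xi)|\le K(|\xi-\hat\xi|+|\xi|^2+|p-q||\xi|)$. Gronwall's inequality gives the second bound. The final identity follows by differentiating $\lambda\cdot\hat\xi$. ∎

**Lemma A.2**
For a C-system on $Q$, the functions $c(t,\cdot)$ and $C(t,\cdot)$ are respectively convex and concave on $Q$, and $c\le x\le C$.

*Proof*
This is the successive approximation argument of [1, Theorem 4.1]. Start from constant vectors $c^0,C^0$ enclosing all trajectories, and set

$$c^{k+1}(t,p)=x_0+\int_0^tu(s,p,c^k,C^k)\,ds,\qquad C^{k+1}(t,p)=x_0+\int_0^to(s,p,c^k,C^k)\,ds .$$

Suppose that $c^k$ and $C^k$ have the asserted properties. Conditions 2 and 3 of Definition 4.1 give

$$u(s,p,c^k,C^k)\le u(s,p,x,x)\le f(s,p,x),$$

so $c^{k+1}\le x$. For any two controls and any convex combination of them, Condition 2 gives the convexity inequality for the integrand at almost every $s$. Hence $c^{k+1}(t,\cdot)$ is convex. The argument for $C^{k+1}$ is symmetric.

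By Condition 1, the iterates converge to the unique solution $(c,C)$ for each $p$, and the inequalities pass to the limit. ∎
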